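# Learning a Near-Optimal Policy from Offline Data in Time-Homogeneous MDPs at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning in finite-horizon Markov decision processes (MDPs) whose transition law is the same at every step and whose values are at most one. Known guarantees become optimal only after a burn-in that is polynomial in the number of states or in the horizon. The optimal rate below the burn-in has been open, both for offline data and for a simulator. We introduce Pessimistic Layer Sampling (PLS). Against every policy $\pi$, it loses at most $\widetilde O\big(\sqrt{\sum_x d^\pi(x)/N(x)}\big)$, where $d^\pi(x)$ is the expected number of times $\pi$ plays the state-action pair $x$ and $N(x)$ is the number of samples of $x$. There is no lower-order term. Together with matching lower bounds, this determines the minimax error at every sample size, up to logarithmic factors, for a simulator, for independent transitions, and for episodes from an arbitrary logging policy. With a simulator, PLS runs in time nearly linear in the number of samples.

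## 1 Introduction

In offline reinforcement learning, a learner must choose a policy using only previously collected data. Since more data cannot be requested, guarantees at moderate sample sizes matter. Many bounds are optimal only beyond a threshold sample size, called the *burn-in*. The burn-in has been removed for discounted MDPs and for finite-horizon MDPs with a separate transition law at each step, both with a simulator (Li et al., 2024a) and with offline data (Li et al., 2024b).

The *time-homogeneous* finite-horizon model, in which one transition law governs all $H$ steps, has resisted these methods. To reach the optimal rate, a sample must inform all $H$ steps of value iteration. The value functions then depend on the samples used to average them. In a discounted MDP, the samples of one state-action pair affect the value function through a single number, which a leave-one-out argument can handle. With a finite horizon they act through $H$ numbers. Existing analyses pay for this with a factor of $H$ or of the number of states $S$. Zhang et al. (2025, Section 1.3) list the time-homogeneous case as open for both the simulator and the offline setting. We address the following question:

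> *What is the optimal error for learning a policy in a time-homogeneous MDP, at every sample size?*

We normalize values to lie in $[0,1]$. There are $A$ actions, and we write $A_H=\min\{A,H\}$. The notation $\widetilde O$ hides logarithmic factors.

**Upper bounds.** We develop Pessimistic Layer Sampling (PLS). Its output $\widehat\pi$ satisfies, simultaneously for all policies $\pi$,

$$
v^\pi-v^{\widehat\pi}\le \widetilde O\left(\sqrt{\sum_x \frac{d^\pi(x)}{N(x)\vee 1}}\right),
$$

where $v^\pi$ is the value of $\pi$. Only the pairs that $\pi$ plays need to appear in the data, and the steps at which they were recorded are irrelevant. Table 1 lists the consequences for three data models. There $C^\star$ is the single-policy concentrability coefficient, defined in Section 3.

| Data | Reference | Upper bound | Matching lower bound |
|---|---|---|---|
| $n$ simulator calls | Sidford et al. (2018)† | $\sqrt{SAH/n}$ if $n\gtrsim SAH^3$ | |
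| | Ren et al. (2021) | $\sqrt{SAH/n}+S^2AH/n$ | |
| | Li et al. (2024a)† | $\sqrt{SAH^2/n}$ | |
| | **This work** | $\sqrt{SAH/n}$ | Theorem 6 |
| $n$ transitions | **This work** | $\sqrt{SA_HHC^\star/n}$ | Theorem 8 |
| $K$ episodes | Li et al. (2024b)† | $\sqrt{SHC^\star/K}$ | |
| | **This work** | $\sqrt{SA_HC^\star/K}+SHC^\star/K$ | Theorem 8 |

*Table 1: Sub-optimality in time-homogeneous MDPs, in our normalization. Logarithmic factors are omitted and all rates are capped at one. Results marked † assume rewards of at most $1/H$ per step.*

**Lower bounds.** All three of our rates are optimal up to logarithmic factors, even when rewards are known and at most $1/H$ per step. The simulator lower bound is standard. The offline lower bounds show that the factor $A_H$ and the second term for episodes are both necessary.

These results have three implications.

1. With rewards in $[0,1]$ per step, $\widetilde O(SAH^3/\varepsilon^2)$ simulator calls suffice for every $\varepsilon\in(0,H]$.
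2. The running time matches the sample size. For discounted MDPs this gives time $\widetilde O(SA(1-\gamma)^{-3}\varepsilon^{-2})$ for all $\varepsilon\le(1-\gamma)^{-1}$, which removes the additive $SA(1-\gamma)^{-2}$ term of Jin et al. (2024).
3. Bounded concentrability does not permit horizon-free learning from arbitrarily logged episodes. The number of episodes must grow linearly in $H$, unlike in online learning.

## 2 Related Work

**Learning with a simulator.** Azar et al. (2013) identified the optimal rate for discounted MDPs. Sidford et al. (2018), Agarwal et al. (2020) and Li et al. (2024a) successively widened the range of accuracies for which a policy attains it. For time-homogeneous finite-horizon MDPs, Sidford et al. (2018) attain the optimal rate for errors below $1/H$ in our normalization. Li et al. (2024a) cover all accuracies by treating the steps as unrelated, which costs a factor of $H$ in the homogeneous model. Jin et al. (2024) give a fast method for discounted MDPs that also uses little memory. PLS stores its samples.

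**Offline learning and pessimism.** Pessimistic algorithms need coverage of only one good policy (Jin et al., 2021; Rashidinejad et al., 2021; Xie et al., 2021; Li et al., 2024b). Yin et al. (2021) and Yin and Wang (2021) obtain the optimal horizon dependence for time-homogeneous MDPs at small errors. The closest result to ours is by Ren et al. (2021). If every pair has at least $N$ samples and total rewards are at most one, their bound is $\widetilde O(\sqrt{H/N}+SH/N)$. We remove the second term and the need for uniform coverage.

**Online learning.** Zhang et al. (2021) obtain nearly horizon-free regret for time-homogeneous MDPs, with a lower-order term of $S^2A$. Zhang et al. (2025) remove the burn-in for inhomogeneous MDPs.

**Techniques.** Estimating differences of a monotone sequence of value functions from fresh samples comes from Sidford et al. (2018) and Jin et al. (2024). Dyadic decompositions of running sums are standard in private counting (Dwork et al., 2010). Our estimator is a form of mixture importance sampling with a control variate (Owen and Zhou, 2000). Lemma 3 is an entropy analogue of the total-variance bound of Azar et al. (2013). For episodes, we fix the counts on one half of the data, as Li et al. (2024b) do. Quantiles of visit counts appear in Li et al. (2021).

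## 3 Problem Formulation

**Time-homogeneous MDPs.** The horizon is $H\ge2$. Playing the pair $x=(s,a)$ produces a reward in $[0,1]$ with mean $r(x)$ and a successor state with law $P_x$. Their joint law depends only on $x$. We write $P_xf$ for the mean of a function $f$ under $P_x$. Let $V_t^\star(s)$ be the optimal expected total reward from $s$ with $t$ steps to go. We assume

$$
V_H^\star(s)\le1\quad\text{for all }s.
$$

This holds if every trajectory has total reward at most one. It also holds for arbitrary rewards in $[0,1]$ after they are divided by $H$.

Policies may be randomized and history dependent. A *comparator* is a policy that may also quit before any step, after which it plays nothing and earns nothing. For an initial distribution $\rho$, let $d_h^\pi(x)$ be the probability that $\pi$ plays $x$ at step $h$. Put

$$
d^\pi=\sum_{h=1}^H d_h^\pi,\qquad v^\pi=\sum_xd^\pi(x)r(x),\qquad \mathrm{SubOpt}(\pi)=\rho V_H^\star-v^\pi .
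$$

**Offline data.** In the basic model the counts $N(x)\ge0$ are fixed. The learner receives $N(x)$ samples of the reward and successor of each pair $x$, and all samples are independent. The *coverage cost* of a comparator is

$$
\chi(\pi,N)=\sum_x\frac{d^\pi(x)}{N(x)\vee1}.
$$

We apply the basic model to three others. Below, $\pi^\star$ is some deterministic Markov optimal policy.

- *Simulator.* The learner chooses which pairs to sample.
- *Independent transitions.* The learner observes $n$ pairs drawn independently from a distribution $\nu$, with one sample of each. We assume $d^{\pi^\star}(x)\le C^\star H\nu(x)$ for all $x$.
- *Episodes.* The learner observes $K$ independent episodes of an unknown logging policy $\mu$, started from $\rho$. We assume $d_h^{\pi^\star}(x)\le C^\star d_h^\mu(x)$ for all $x$ and $h$.

Throughout, $\delta\in(0,1)$ is the failure probability, $L=\ln(20SAH/\delta)$ and $J=\lceil\log_2H\rceil$.

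## 4 Algorithms and Theoretical Results

### 4.1 Pessimistic Layer Sampling

PLS runs value iteration with lower confidence bounds and produces functions $0=V_0\le V_1\le\dots\le V_H\le1$, indexed by the number of steps to go. We set $V_t=0$ for $t<0$. The algorithm has three components.

Errors will be measured by the entropy of a function $g\ge0$,

$$
\mathrm{Ent}_x(g)=P_x(g\ln g)-(P_xg)\ln(P_xg),\qquad 0\ln0=0.
$$

This functional is nonnegative and positively homogeneous. By the log-sum inequality it is also subadditive.

**Layer decomposition.** For integers $k\ge0$ and $i$, define the block averages and the *layers*

$$
M_{k,i}=2^{-k}\sum_{2^k(i-1)<u\le2^ki}V_u,\qquad g_{k,i}=M_{k,i}-M_{k+1,\lfloor i/2\rfloor}.
$$

The layer $g_{k,i}$ is known once $V_{2^ki}$ has been computed, and $g_{k,0}=0$.

**Lemma 1.** *Consider the layers with $0\le k<J$ and $0\le 2^ki<H$.*

*(a) They are nonnegative, and their sum is at most $J$ at every state.*

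*(b) For $0\le t<H$, we have $V_t=\sum_{k<J}g_{k,\lfloor t/2^k\rfloor}$.*

*(c) For $0\le t<H$ and every pair $x$,*

$$
\mathrm{Ent}_x\big(g_{k,\lfloor t/2^k\rfloor}\big)\le2^{-k}\sum_{0\le j<3\cdot2^k}\mathrm{Ent}_x\big(V_{t-j}-V_{t-j-2^k}\big).
$$

**Sampling the layers.** By part (a), the layers can be stacked without overlap in a strip of height $J$ above the state space. We place samples at random heights in this strip, and each layer uses the samples that fall inside it. Every layer then receives fresh data, although it depends on earlier estimates.

Call $x$ *active* if $N(x)\ge30L$. For an active pair, let $\lambda_x=N(x)/(10J)$ and form four disjoint parts of $N'=\lfloor N(x)/4\rfloor$ samples each.

- The first part gives an average reward $\widehat r$. Set $\underline r(x)=\big(\sqrt{\widehat r}-\sqrt{L/N'}\big)_+^2$.
- From each of the next two parts, keep an independent $\mathrm{Poisson}(N(x)/10)$ number of successors. Give each an independent uniform *mark* in $(0,J]$. These are the *pilot pool* and the *tilted pool*. If a Poisson number exceeds $N'$, abort and return any policy.
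- The successors in the last part form the *plain pool*.

The function $G$ records the sum of the layers processed so far.

> **Procedure Estimate$(g)$.** A successor $y$ with mark $w$ is *hit* if $G(y)<w\le G(y)+g(y)$. For each active $x$:
>
> 1. Let $Z$ be the number of hits in the pilot pool of $x$, and let $b=Z/\lambda_x$.
> 2. Let $\mathcal Y$ be the multiset of successors hit in its tilted pool, together with the next $Z$ unused successors in its plain pool.
> 3. With $\xi(y)=\frac{g(y)-b}{g(y)+b}$ and $0/0=0$, set
> $$\mathrm{LCB}_x(g)=b+\frac1{\lambda_x}\left(\sum_{y\in\mathcal Y}\xi(y)-3\sqrt{L\Big(L+\sum_{y\in\mathcal Y}\xi(y)^2\Big)}\right).$$
>
> Finally, update $G\leftarrow G+g$.

Each pilot sample is hit at most once, so the plain pool never runs out.

**Lemma 2.** *With probability at least $1-0.7\delta$, Algorithm 1 does not abort, and for every active $x$ and every processed layer $g$,*

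$$
0\le r(x)-\underline r(x)\le9\sqrt{\frac{r(x)L}{N(x)}},\qquad
0\le P_xg-\mathrm{LCB}_x(g)\le19\left(\sqrt{\frac{L\,\mathrm{Ent}_x(g)}{\lambda_x}}+\frac L{\lambda_x}\right).
$$

**Pessimistic value iteration.** Summing the layer estimates gives a lower bound $q_t(x)$ on $P_xV_t$. A running maximum keeps the values monotone in $t$.

> **Algorithm 1: Pessimistic Layer Sampling (PLS)**
>
> 1. Prepare the pools. Set $V_0=0$, $q_0=0$, $G=0$ and $\mathrm{LCB}_x(g_{k,0})=0$. For inactive $x$, set $\underline r(x)=0$ and $q_t(x)=0$ for all $t$.
> 2. For $t=1,\dots,H$:
>    - Set $V_t(s)=\min\{1,\max_a[\underline r(s,a)+q_{t-1}(s,a)]\}$. Let $\widehat\pi_{H-t+1}(s)$ be a maximizing action.
>    - If $t<H$, call Estimate$(g_{k,t/2^k})$ for every $k$ such that $2^k$ divides $t$. Then, for active $x$, set
>    $$q_t(x)=\max\Big\{q_{t-1}(x),\ \sum_{k<J}\mathrm{LCB}_x\big(g_{k,\lfloor t/2^k\rfloor}\big)\Big\}.$$
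> 3. Output $\widehat\pi$ and $V_H$.

It remains to see why the entropies in Lemma 2 are small. By time-homogeneity, the value sequence shifted by any fixed number of steps is nearly a supermartingale under *every* policy. The difference of two shifts therefore has small total drift, and hence small total entropy. The next lemma makes this precise. Sums over $h$ stop when the comparator quits, and $x_h$ is the pair played at step $h$.

**Lemma 3.** *Let $V_t$ be a fixed sequence as above. Suppose that $e_t(x)\ge0$, that $e_t=0$ for $t\le0$, and that*

$$
P_xV_t\le V_{t+1}(s)+e_t(x)\quad\text{for all }t<H,\ x=(s,a).
$$

*For any comparator $\pi$, let $B=\max_{j\ge0}\mathbb E^\pi\sum_he_{H-h-j}(x_h)$. Then, for all $0\le j\le j'$,*

$$
\mathbb E^\pi\sum_h\mathrm{Ent}_{x_h}\big(V_{H-h-j}-V_{H-h-j'}\big)\le4L(1+B).
$$

This is the reason for building layers from block *averages*. Averaging gives Lemma 1(c), which bounds the entropy of a layer through fixed shifts. Lemmas 1–3 are proved in Appendix B.

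### 4.2 Theoretical Results

We begin with the guarantee in the basic model.

**Theorem 4 (Sub-Optimality Gap for Arbitrary Counts).** *With probability at least $1-0.7\delta$, simultaneously for all initial distributions $\rho$ and all comparators $\pi$,*

$$
v^{\widehat\pi}\ \ge\ \rho V_H\ \ge\ v^\pi-400\sqrt{J^3L^2\,\chi(\pi,N)}.
$$

*With $n=\sum_xN(x)$, the algorithm uses $O(SAHJ+n\log n)$ operations on real numbers.*

*Proof.* See Appendix A.1. ∎

The algorithm does not use $\rho$ or any coverage coefficient. If every count is at least $N$, then $\chi\le H/N$, which gives the leading term of Ren et al. (2021) without their second term.

**Corollary 5 (Upper Bound for a Simulator).** *For every $\varepsilon\in(0,1]$, PLS returns with probability at least $1-\delta$ a policy that is $\varepsilon$-optimal from every state, using $\widetilde O(SAH/\varepsilon^2)$ samples and operations.*

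*In a $\gamma$-discounted MDP with rewards in $[0,1]$, for every $\varepsilon\in(0,(1-\gamma)^{-1}]$, it yields a stationary $\varepsilon$-optimal policy with the same probability, using $\widetilde O(SA(1-\gamma)^{-3}\varepsilon^{-2})$ samples and operations.*

*Proof.* See Appendix A.2. ∎

The matching lower bound follows a standard argument (cf. Azar et al., 2013; Sidford et al., 2018). We include it to cover all $n$.

**Theorem 6 (Lower Bound for a Simulator).** *Let $S,H\ge4$ and $A\ge3$. For any algorithm making at most $n$ adaptive simulator calls, there are an MDP with known rewards in $[0,1/H]$ and an initial state for which*

$$
\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\ge\Omega\big(\min\{1,\sqrt{SAH/n}\}\big).
$$

*Proof.* See Section 5.2. ∎

For independent transitions we run PLS on the observed counts. For episodes, the counts depend on the observed successors, so we first fix them on separate data.

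Let $\Gamma=4\lceil2L\rceil$ and form $2\Gamma$ groups of $K'=\lfloor K/(2\Gamma)\rfloor$ episodes. Count the occurrences of $x$ in each of the first $\Gamma$ groups, and let $N(x)$ be the $(\Gamma/4)$-th largest count. Run PLS on the first $N(x)$ observations of each $x$ in the remaining groups, and abort if there are too few. For the analysis, let $m_K(x)$ be the largest integer $m$ such that a group contains $x$ at least $m$ times with probability at least $1/2$.

**Theorem 7 (Sub-Optimality Gap under Single-Policy Coverage).** *There is an absolute constant $c$ such that each of the following holds with probability at least $1-\delta$.*

*(a) For independent transitions,* $\mathrm{SubOpt}(\widehat\pi)\le c\sqrt{J^3L^3SA_HHC^\star/n}$.

*(b) For episodes, $v^\pi-v^{\widehat\pi}\le400\sqrt{J^3L^2\chi(\pi,m_K)}$ for every comparator $\pi$, and*

$$
\mathrm{SubOpt}(\widehat\pi)\le c\left(\sqrt{\frac{J^3L^3SA_HC^\star}K}+\frac{LSHC^\star}K\right).
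$$

*Proof.* See Appendix A.3. ∎

**Theorem 8 (Lower Bound under Single-Policy Coverage).** *There is an absolute constant $c'>0$ with the following property. Let $S,H\ge4$, $A\ge3$ and $C^\star\ge2$. For every algorithm and sample size, there is an instance with known rewards in $[0,1/H]$, satisfying the coverage condition, on which*

$$
\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\ge\frac{c'}{\ln(12A_H)}\times
\begin{cases}
\min\big\{1,\sqrt{SA_HHC^\star/n}\big\}&\text{for transitions},\\[4pt]
\min\big\{1,\sqrt{SA_HC^\star/K}+SHC^\star/K\big\}&\text{for episodes}.
\end{cases}
$$

*Proof.* See Sections 5.3 and 5.4. ∎

Theorems 7 and 8 agree up to logarithmic factors at every sample size. The construction for the term $SHC^\star/K$ uses a history-dependent logging policy. If logging is restricted to Markov policies, our bounds still match when $K\gtrsim SH^2C^\star/A_H$. We do not determine whether the second term is necessary under that restriction.

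## 5 Proof of Lower Bound Results

### 5.1 Construction of Hard Problem Instances

Take $S'=S-2$ decision states and two absorbing states $\oplus$ and $\ominus$. The reward is $1/H$ at $\oplus$ and zero elsewhere. Fix $\Delta\le1/3$ and signs $\theta_{s,a}\in\{\pm1\}$. At a decision state, action $a$ exits to $\oplus$ with probability $(1+\theta_{s,a}\Delta)/(2H)$ and to $\ominus$ with probability $(1-\theta_{s,a}\Delta)/(2H)$. Otherwise the state is unchanged.

The exit time does not depend on the actions or the signs, and an exit to $\oplus$ at step $h$ earns $(H-h)/H$. Let

$$
\kappa_h=\Big(1-\frac1H\Big)^{h-1}\frac{H-h}{H^2},\qquad \kappa=\sum_h\kappa_h\ge\frac{H-1}{2eH}\ge\frac18 .
$$

For a policy started at $s$, let $w_{s,a}$ be the $\kappa_h$-weighted average over $h$ of its probability of playing $a$ at step $h$, given no earlier exit. This is a probability vector over $a$ that depends only on the policy. If some action at $s$ has sign $+1$, the sub-optimality from $s$ equals

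$$
\kappa\Delta\sum_{a:\,\theta_{s,a}=-1}w_{s,a}.\tag{1}
$$

We will also use $\ln\frac{1+\Delta}{1-\Delta}\le3\Delta$.

### 5.2 The Simulator Setting

Let the null instance have all signs $-1$, and let instance $(s,a)$ flip only $\theta_{s,a}$. Let $n_{s,a}$ be the expected number of calls to $(s,a)$ under the null. Each such call contributes KL divergence $\frac\Delta H\ln\frac{1+\Delta}{1-\Delta}\le3\Delta^2/H$. The chain rule and Pinsker's inequality give

$$
\mathbb E_{s,a}w_{s,a}\le\mathbb E_0w_{s,a}+\sqrt{3\Delta^2n_{s,a}/(2H)}.
$$

Take $\Delta=\frac15\min\{1,\sqrt{S'AH/n}\}$. By Jensen's inequality, the right side averages over $(s,a)$ to at most $1/A+1/4\le7/12$. By (1), some instance has expected sub-optimality at least $5\kappa\Delta/12$. This proves Theorem 6.

### 5.3 The Leading Offline Term

Let $m=\min\{\lfloor(A-1)/2\rfloor,H\}$, so that $A_H/4\le m\le A_H$. Let $\rho$ be uniform on the decision states. For $j\le m$, draw independent uniform signs $\sigma_{s,j}$ and set $\theta_{s,2j-1}=\sigma_{s,j}$ and $\theta_{s,2j}=-\sigma_{s,j}$. All other actions, including action $A$, have sign $-1$.

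**Coverage.** At step $h$, let $j\in\{1,\dots,m\}$ satisfy $j\equiv h\pmod m$. The policy $\pi^\star$ plays the action of sign $+1$ in $\{2j-1,2j\}$. The logging policy plays each of these two actions with probability $1/C^\star$, and action $A$ otherwise. Both play action $1$ in the absorbing states. The ratio $d_h^{\pi^\star}/d_h^\mu$ is at most $C^\star$ at decision states and at most $\frac{1+\Delta}{1-\Delta}\le2$ at absorbing states.

**The posterior.** Fix $(s,j)$. Give an episode the score $+1$ if it exits from $(s,2j-1)$ to $\oplus$ or from $(s,2j)$ to $\ominus$. Give it $-1$ for the other two exits from these pairs, and $0$ otherwise. If $Z_{s,j}$ is the total score, the posterior log-odds of $\sigma_{s,j}$ are $Z_{s,j}\ln\frac{1+\Delta}{1-\Delta}$.

A score is nonzero with probability

$$
p\le\frac1{S'}\Big\lceil\frac Hm\Big\rceil\frac2{C^\star H}\le\frac4{S'mC^\star},
$$

and its mean given the signs is $\pm p\Delta$. Set

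$$
\eta=\tfrac13\min\{1,\sqrt{S'mC^\star/K}\},\qquad \Delta=\eta/\ln(12m).
$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{\pm\eta Z_{s,j}}\le e^{2Kp\eta^2}\le e^{8/9}$. Therefore

$$
\Pr(|Z_{s,j}|>1/\Delta)\le\frac{2e^{8/9}}{12m}<\frac1{2m}.
$$

With probability at least $1/2$, all $m$ log-odds at $s$ lie in $[-3,3]$. Every action at $s$ then has sign $-1$ with posterior probability at least $1/22$. By (1), the expected sub-optimality is at least $\kappa\Delta/44$.

**Independent transitions.** Take $\nu=d^\mu/H$. This distribution satisfies the coverage condition and does not depend on the signs. A transition has a nonzero score with probability $p/H$. The same calculation applies with $K=n/H$.

### 5.4 The Second Term for Episodes

We use a missing-mass argument, as in Rajaraman et al. (2020). The logging policy obtains its coverage from rare episodes that repeat one pair many times.

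**The MDP.** Let $S'=\lfloor(S-2)/2\rfloor$, $\alpha=\frac13\min\{1,S'HC^\star/K\}$ and $p=\alpha/H$. The states are a hub, an absorbing state $\ominus$, and $S'$ pairs of states $(s,s^+)$. Any leftover state is absorbing and unreachable.

- At the hub, every action moves to a uniformly random $s$ with probability $p$ and otherwise stays.
- At $s$, a secret action $\theta_s\in\{1,2\}$ leads to $s^+$. Every other action leads to $\ominus$. The secrets are independent and uniform.
- At $s^+$, action $1$ stays and pays $1/H$. Every other action leads to $s$.

There are no other rewards. The initial distribution puts mass $1/2$ on the hub and $1/(2S')$ on each $s^+$. The optimal policy plays $\theta_s$ at $s$ and action $1$ elsewhere.

**Coverage.** The logging policy ordinarily plays action $3$ at $s$ and action $1$ elsewhere. An episode that starts at $s^+$ instead becomes a *probe* with probability $\zeta=2p/C^\star\le1/3$. A probe waits at $s^+$ for zero steps or one step, with equal probability. It then cycles between $s^+$ and $s$, playing $\theta_s$ at $s$.

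For $h\ge2$,

$$
d_h^{\pi^\star}(s,\theta_s)\le\frac p{2S'}=C^\star\frac\zeta{4S'}\le C^\star d_h^\mu(s,\theta_s),
$$

and the left side is zero for $h=1$. The ratio is at most $(1+\alpha)/(1-\zeta)\le2$ at $(s^+,1)$, and it is one at the hub.

**The loss.** With probability at least $1-K\zeta/(2S')\ge2/3$, no episode probes a given $s$. On this event the data are independent of $\theta_s$. A learned policy that reaches $s$ from the hub then moves to $\ominus$ with probability at least $1/2$. Its expected sub-optimality is therefore at least

$$
\frac13\sum_{h=2}^H\frac p2(1-p)^{h-2}\frac{H-h}H\ \ge\ \frac13\cdot\frac p2\cdot\frac23\cdot\frac{3H}{16}=\frac\alpha{48}.
$$

Taking the larger of this bound and the bound of Section 5.3 proves Theorem 8.

## 6 Conclusion

Offline learning in a time-homogeneous MDP is governed by the coverage cost $\sum_xd^\pi(x)/N(x)$, with no additional burn-in. PLS attains this bound by splitting the value functions into layers that use disjoint samples. It is minimax optimal up to logarithmic factors for a simulator, for independent transitions and for arbitrarily logged episodes. We have not optimized the constants or the logarithms, and the small-sample rate for Markov logging policies remains open.

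## A Proof of Upper Bound Results

### A.1 Proof of Theorem 4

On every run that does not abort, $q_t$ is nondecreasing in $t$. Hence $0=V_0\le\dots\le V_H\le1$ and Lemma 1 applies. Fix an outcome in the event of Lemma 2. All expectations below are over a new trajectory, with the data held fixed.

Write $\bar N(x)=N(x)\vee1$. Let $e_t(x)=P_xV_t-q_t(x)$ for $0\le t<H$, and let $e_t=0$ for $t<0$.

**Pessimism.** By Lemmas 1(b) and 2, the sum of the layer estimates at time $t$ is at most $P_xV_t$. Since $P_xV_t$ is nondecreasing in $t$, the running maximum preserves this bound. Thus $e_t\ge0$ and

$$
\underline r(x)+q_t(x)\le r(x)+P_xV_t.\tag{2}
$$

Both statements also hold for inactive pairs. Induction using (2) shows that $V_t$ is at most the value of $\widehat\pi$ with $t$ steps to go. In particular, $v^{\widehat\pi}\ge\rho V_H$ and $V_t\le V_t^\star$.

The right side of (2) is therefore at most one, so the cap in Algorithm 1 has no effect. For every $x=(s,a)$ and $0\le t<H$,

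$$
V_{t+1}(s)\ge\underline r(x)+P_xV_t-e_t(x).\tag{3}
$$

This verifies the hypothesis of Lemma 3, which is trivial for $t<0$.

Fix $\rho$ and $\pi$, write $\chi=\chi(\pi,N)$, and define $B$ as in Lemma 3. Summing (3) along the trajectory and using $V_t\ge0$ at the quitting time gives

$$
v^\pi-\rho V_H\le\sum_xd^\pi(x)\big(r(x)-\underline r(x)\big)+B.\tag{4}
$$

**Reward errors.** For an inactive pair, $1\le30L/\bar N(x)$. Hence $r(x)-\underline r(x)\le9\sqrt{r(x)L/\bar N(x)}$ holds for all pairs. By Cauchy–Schwarz and $v^\pi\le1$, the sum in (4) is at most $9\sqrt{L\chi}$.

**Transition errors.** Let $W_t(x)=\sum_{k<J}\mathrm{Ent}_x(g_{k,\lfloor t/2^k\rfloor})$ for $0\le t<H$, and let $W_t=0$ for $t<0$. Summing Lemma 2 over the $J$ layers gives

$$
e_t(x)\le19\sqrt{\frac{10J^2L\,W_t(x)}{\bar N(x)}}+\frac{190J^2L}{\bar N(x)}.\tag{5}
$$

For inactive pairs, (5) follows from $e_t\le1$. By Lemmas 1(c) and 3, for every shift $j\ge0$,

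$$
\mathbb E^\pi\sum_hW_{H-h-j}(x_h)\le\sum_{k<J}2^{-k}\cdot3\cdot2^k\cdot4L(1+B)=12JL(1+B).
$$

Put $\beta=\sqrt{J^3L^2\chi}$. Sum (5) along the trajectory with $t=H-h-j$, apply Cauchy–Schwarz, and maximize over $j$. This gives

$$
B\le209\,\beta\sqrt{1+B}+190\,\beta^2 .
$$

If $\beta>1/400$, the claimed bound is trivial. Otherwise $\sqrt{1+B}\le1+B/2$ yields $B\le210\beta+0.27B$. Since $B\le H$ is finite, $B\le288\beta$. The right side of (4) is then at most $297\beta$.

**Running time.** There are at most $2H$ layers. Each block average of level $k+1$ is the mean of two of level $k$, so computing all layers costs $O(SH)$.

For each successor $y$, sort the marks attached to $y$ across all pairs, separately for the two marked pools. The function $G$ is common to all pairs and only increases. A call to Estimate therefore finds its hits by advancing $2S$ pointers, and costs $O(SA)$ plus the number of samples it uses. No sample is used twice. Each update of $q_t$ costs $O(SAJ)$. ∎

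### A.2 Proof of Corollary 5

Draw $N=\lceil400^2J^3L^2H/\varepsilon^2\rceil$ samples of each pair. Since $\chi\le H/N$ for every policy and initial state, Theorem 4 gives the first claim.

For a discounted MDP, multiply the rewards by $1-\gamma$. Add an absorbing state with zero reward, and replace each sampled successor by this state with probability $1-\gamma$. The expected total reward in the new MDP is $1-\gamma$ times the discounted value.

Let $\varepsilon'=(1-\gamma)\varepsilon/2$ and $H=\max\{2,\lceil\ln(1/\varepsilon')/(1-\gamma)\rceil\}$. Truncating at $H$ steps loses at most $\gamma^H\le\varepsilon'$. Run PLS with accuracy $\varepsilon'$, so that $V_H\ge V_H^\star-\varepsilon'$.

For $x=(s,\widehat\pi_1(s))$, inequality (2) and monotonicity give $V_H(s)\le r(x)+P_xV_H$. Also, $V_H$ vanishes at the absorbing state. Iterating the inequality shows that the stationary policy $\widehat\pi_1$ has total reward at least $V_H$. It is therefore $2\varepsilon'$-optimal in the new MDP and $\varepsilon$-optimal in the original one. ∎

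### A.3 Proof of Theorem 7

A deterministic Markov policy plays at most $SA_H$ distinct pairs.

**Independent transitions.** Given the sampled pairs, the data follow the basic model. If $n\nu(x)\ge4L$, Lemma 9 below gives $N(x)\ge n\nu(x)/4$ except with probability $e^{-L}$. Hence, except with probability $SAe^{-L}$, every pair satisfies $N(x)\vee1\ge n\nu(x)/(4L)$. Then $\chi(\pi^\star,N)\le4LSA_HHC^\star/n$, and Theorem 4 applies.

**Episodes: fixing the counts.** Each of the first $\Gamma$ groups contains $x$ at least $m_K(x)$ times with probability at least $1/2$. Hoeffding's inequality gives $\Pr(N(x)<m_K(x))\le e^{-\Gamma/8}\le e^{-L}$.

Suppose the last $\Gamma$ groups contain fewer than $N(x)$ observations of $x$. Rank all $2\Gamma$ group counts, breaking ties at random. The top $\Gamma/4$ counts must all come from the first half. By exchangeability, this has probability at most $2^{-\Gamma/4}\le e^{-L}$.

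Generate the last $\Gamma$ groups from independent infinite lists of samples, one list per pair, reading the next entry whenever the pair is played. The counts $N$ are independent of these lists, so Theorem 4 applies to their prefixes of length $N(x)$. Unless there is a shortage, these prefixes are exactly the input to PLS. The total failure probability is at most $0.7\delta+2SAe^{-L}\le\delta$, which proves the bound in terms of $\chi(\pi,m_K)$.

**Episodes: concentrability.** If $K<2\Gamma$, the bound is trivial for large $c$. Otherwise $K'\ge K/(40L)$. Define

$$
I_x=\{h:K'd_h^\mu(x)\ge16\},\qquad \Lambda_x=K'\sum_{h\in I_x}d_h^\mu(x).
$$

Let $X$ count the occurrences of $x$ at steps in $I_x$ within one group. The count at each step is binomial, so

$$
\mathbb E|X-\Lambda_x|\le\sum_{h\in I_x}\sqrt{K'd_h^\mu(x)}\le\Lambda_x/4.
$$

Markov's inequality gives $m_K(x)\ge\Lambda_x/2$.

Let $\pi$ follow $\pi^\star$ but quit when it is about to play a pair $x$ at a step outside $I_x$. A union bound over states and steps shows that it quits with probability at most $16SHC^\star/K'$. This also bounds $v^{\pi^\star}-v^\pi$. Moreover $d^\pi(x)\le C^\star\Lambda_x/K'$, so $\chi(\pi,m_K)\le2SA_HC^\star/K'$. Combining these bounds proves the claim. ∎

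## B Proof of Auxiliary Results in Section 4

### B.1 Proof of Lemma 1

Fix $k$ and define

$$
D_i=M_{k,i}-M_{k,i-1}=2^{-k}\sum_{2^k(i-1)<u\le2^ki}(V_u-V_{u-2^k})\ \ge0.
$$

Since $M_{k+1,i}=\frac12(M_{k,2i-1}+M_{k,2i})$,

$$
g_{k,i}=\begin{cases}\frac12D_i&i\text{ even},\\ D_i+\frac12D_{i-1}&i\text{ odd}.\end{cases}
$$

The layers are thus nonnegative. Each $D_i$ has total coefficient at most one in $\sum_ig_{k,i}$, and the $D_i$ telescope to at most one. Summing over $k$ proves (a).

The sum in (b) telescopes to $M_{0,t}-M_{J,0}=V_t$.

For (c), take $i=\lfloor t/2^k\rfloor$. The indices $u$ in $D_i$ and $D_{i-1}$ are distinct and lie in $(t-3\cdot2^k,t]$. The claim follows from the subadditivity, homogeneity and nonnegativity of $\mathrm{Ent}_x$. ∎

### B.2 Proof of Lemma 2

For $a\ge0$ and $c>0$, applying $\ln z\le z-1$ to $z=\sqrt{c/a}$ gives

$$
a\ln(a/c)-a+c\ge(\sqrt a-\sqrt c)^2,\tag{6}
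$$

where the case $a=0$ follows by continuity.

**Lemma 9.** *Let $X$ be a Poisson variable or a sum of independent $[0,1]$-valued variables, and let $a>0$. Each of the events $\sqrt X\ge\sqrt{\mathbb EX}+\sqrt a$ and $\sqrt X\le\sqrt{\mathbb EX}-\sqrt a$ has probability at most $e^{-a}$.*

*Proof.* Let $c=\mathbb EX$; the case $c=0$ is trivial. We have $\mathbb Ee^{\theta X}\le\exp(c(e^\theta-1))$ for all real $\theta$. Chernoff's method bounds either tail at a point $z\ge0$ by $\exp(-z\ln(z/c)+z-c)$. Now apply (6). ∎

**Aborting and rewards.** We analyze a version of the algorithm that has an infinite supply of independent samples for each pool and never aborts. It agrees with Algorithm 1 unless a Poisson number exceeds $N(x)/4$. By Lemma 9, each of the two numbers for an active pair does so with probability at most $\exp(-N(x)(1/2-10^{-1/2})^2)\le e^{-L}$.

Lemma 9 also gives $|\sqrt{\widehat r}-\sqrt r|\le\sqrt{L/N'}$ except with probability $2e^{-L}$. Then $\underline r\le r$. Since $N'\ge N(x)/5$,

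$$
r-\underline r\le2\sqrt r\,(\sqrt r-\sqrt{\underline r})\le4\sqrt{rL/N'}\le9\sqrt{rL/N(x)}.
$$

**Each layer receives fresh data.** For each active $x$, each successor $y$ and each marked pool, the marks attached to $y$ form a Poisson process on $(0,J]$ with rate $\lambda_xP_x(y)$. These processes are independent of one another, of the plain pools and of $\underline r$.

Let the *history* before a call to Estimate consist of $\underline r$, the restrictions of these processes to $(0,G(y)]$, and the plain samples already used. It determines $G$ and the next layer $g$. By Lemma 1(a), $G+g\le J$.

Given the history, the restrictions to $(G(y),J]$ are independent Poisson processes with the original rates, and the unused plain samples are independent draws from $P_x$. This is true initially. It is preserved by each call: given the history, the call cuts each process at a deterministic point, and reads a number of plain samples determined by the revealed pieces.

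**One estimate.** Fix a call and a pair $x$, and condition on the history. Write $\lambda=\lambda_x$ and $m=P_xg$. The pilot count $Z=\lambda b$ is $\mathrm{Poisson}(\lambda m)$. Except with probability $2e^{-L}$,

$$
\lambda(\sqrt b-\sqrt m)^2\le L.\tag{7}
$$

Now also condition on $Z$. The tilted hits form a Poisson process with intensity $\lambda g(y)P_x(y)$. The $Z$ plain samples are independent of them, and $(P_xe^f)^Z\le\exp(\lambda b\,P_x(e^f-1))$. So for every function $f$,

$$
\mathbb E\exp\Big(\sum_{y\in\mathcal Y}f(y)\Big)\le\exp\Big(\lambda P_x\big[(g+b)(e^f-1)\big]\Big).\tag{8}
$$

Define

$$
T=\sum_{y\in\mathcal Y}\xi(y)-\lambda(m-b),\qquad Q=\sum_{y\in\mathcal Y}\xi(y)^2,\qquad \sigma^2=\lambda P_x[(g+b)\xi^2].
$$

We have $|\xi|\le1$ and $(g+b)\xi=g-b$. Taking $f=\theta\xi$ in (8) and using $e^u\le1+u+u^2$ gives $\mathbb Ee^{\theta T}\le e^{\theta^2\sigma^2}$ for $|\theta|\le1$. Taking $f=\pm\xi^2$ gives $\mathbb Ee^Q\le e^{2\sigma^2}$ and $\mathbb Ee^{-Q}\le e^{-\sigma^2/2}$.

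Apply Markov's inequality to these bounds, with $|\theta|=\min\{1,\sqrt L/\sigma\}$ for $T$. Except with probability $4e^{-L}$,

$$
|T|\le2\sqrt{L\max\{\sigma^2,L\}},\qquad \sigma^2/2-L\le Q\le2\sigma^2+L.
$$

It follows that $|T|\le3\sqrt{L(L+Q)}$. Since $\lambda(m-\mathrm{LCB}_x(g))=3\sqrt{L(L+Q)}-T$,

$$
0\le m-\mathrm{LCB}_x(g)\le\frac6\lambda\sqrt{2L(\sigma^2+L)}.\tag{9}
$$

Pointwise,

$$
(g+b)\xi^2\le2(\sqrt g-\sqrt b)^2\le4(\sqrt g-\sqrt m)^2+4(\sqrt m-\sqrt b)^2 .
$$

By (6), $P_x(\sqrt g-\sqrt m)^2\le\mathrm{Ent}_x(g)$; both sides vanish if $m=0$. Together with (7), this gives $\sigma^2\le4\lambda\,\mathrm{Ent}_x(g)+4L$. Substituting into (9) proves the stated bound, because $6\sqrt{10}<19$.

There are at most $2H$ calls. The total failure probability is at most $SA(12H+4)e^{-L}\le0.7\delta$. ∎

### B.3 Proof of Lemma 3

Represent quitting by an action that leads to an absorbing state at which all $V_t$ vanish. For this action and state, take $e_t=0$. The hypothesis still holds and the added entropies are zero. We may therefore assume that the trajectory has $H$ steps. Let $\mathcal F_h$ be its history up to and including $x_h=(s_h,a_h)$.

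**Total drift of one shift.** For $j\ge0$, let

$$
Y_h^j=V_{H-h+1-j}(s_h),\qquad D_h^j=\mathbb E[Y_{h+1}^j\mid\mathcal F_h]-Y_h^j .
$$

The hypothesis gives $D_h^j\le e_{H-h-j}(x_h)$, so $\mathbb E\sum_h(D_h^j)_+\le B$. Since $Y_{H+1}^j=0$, we also have $\mathbb E\sum_hD_h^j=-\mathbb EY_1^j\ge-1$. The identity $|z|=2z_+-z$ gives

$$
\mathbb E\sum_h|D_h^j|\le1+2B.\tag{10}
$$

**From drift to entropy.** Let $X_h=Y_h^j-Y_h^{j'}$ and $\bar X_h=\mathbb E[X_{h+1}\mid\mathcal F_h]$. By monotonicity, both lie in $[0,1]$. By (10), $\mathbb E\sum_h|\bar X_h-X_h|\le2+4B$.

Let $\psi(z)=z\ln z$. On $(0,1]$ we have $|\psi'(z)|\le L+(\ln(1/z)-L)_+$, and the second term integrates to $e^{-L}$. Hence

$$
|\psi(a)-\psi(c)|\le L|a-c|+e^{-L}\qquad\text{for }a,c\in[0,1].
$$

The quantity to be bounded is $\sum_h\mathbb E[\psi(X_{h+1})-\psi(\bar X_h)]$. Since $X_{H+1}=0$, it equals

$$
\mathbb E[\psi(0)-\psi(X_1)]+\sum_{h=1}^H\mathbb E[\psi(X_h)-\psi(\bar X_h)]
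\ \le\ L(3+4B)+(H+1)e^{-L}\ \le\ 4L(1+B).\qquad\blacksquare
$$
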